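# Index densities bounded in every direction, and the boundary rate in partial linear single-index quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Asymptotic theory for the partial linear single-index model commonly assumes that the density of the index is bounded away from zero and infinity on its support. As the index parameter is unknown, one would like a single covariate distribution with this property in all directions. Archimedes' theorem supplies one in dimension at most three. We construct one in every dimension $p\ge2$ and determine how regular it can be: it can have a density in $L^r$ and a compact convex support with $C^{1,\alpha}$ boundary if and only if $(p-2)\alpha+(p-1)(r-1)<1$. For twice differentiable nonconstant index functions and regular errors, the same inequality decides whether some design of this regularity allows the pointwise rate $n^{-2/5}$ of quantile regression on the whole support. When it fails, we find the supremum of the attainable exponents. The index densities of our example are continuous inside their supports; continuity at the endpoints is not claimed.

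**Keywords** Single index · Partial linear · Quantile regression · Minimax lower bound · Index density · Radon transform

## 1 Introduction

Index models are attractive because they promise one-dimensional rates of convergence with multivariate covariates. We study this promise in the quantile version of the partial linear single-index model (PLSIM),

$$Y=g(\mathbf X^T\theta)+\mathbf Z^T\beta+\varepsilon, \tag{1}$$

where $\mathbf X\in\mathbb R^p$ with $p\ge 2$, $\mathbf Z\in\mathbb R^q$, $\|\theta\|=1$, the index function $g$ is unknown, and the $\tau$th conditional quantile of $\varepsilon$ is zero.

For mean regression, the model was studied by Carroll et al. (1997), Xia and Härdle (2006) and Liang et al. (2010). Single-index quantile regression was developed by Wu et al. (2010) and Ma and He (2016), among others. Lv et al. (2015) estimated (1) by minimizing an average check loss. Their Theorem 2 gives the rate $n^{-2/5}$ for $g$ at interior points of the index support. Their condition A.2, like many conditions in this literature, bounds the density of $\mathbf X^T\theta$ from above and below on its compact support.

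It is natural to ask whether this rate extends to the whole support, with one design serving every $\theta$. The difficulty is geometric. Near an endpoint, the index density is an integral over a small section of the covariate domain, so it normally tends to zero. Wang and Yang (2009) transform the index for this reason. The effect of a vanishing design density in univariate regression is known from Hall et al. (1997) and Gaïffas (2005). It is different from the logarithmic price of an unknown direction found by Lepski and Serdyukova (2014).

By Archimedes' theorem, all projections of the uniform distribution on the sphere in $\mathbb R^3$ are uniform. Its planar projection gives an example for $p=2$. Measures with exactly uniform projections were studied by Gardner (1988), and no spherically symmetric one exists for $p\ge4$ (Perlman and Wellner 2011). Results on the Radon transform (Falconer 1980; Oberlin and Stein 1982) single out $p/(p-1)$ as the critical integrability exponent for the regularity of almost all projections. We know of no published example for $p\ge4$ in which all index densities are bounded from both sides.

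This paper makes three contributions. (1) We construct such an example in every dimension. Its support is a cube whose edges and corners are rounded at infinitely many scales. We also show that no polytope can serve. (2) We prove that a density in $L^r$ and a $C^{1,\alpha}$ boundary are compatible with the two-sided bound exactly when

$$(p-2)\alpha+(p-1)(r-1)<1. \tag{2}$$

(3) Under the regularity conditions in Appendix A, we show that (2) is necessary and sufficient for some design of this regularity to allow the pointwise rate $n^{-2/5}$ up to the boundary. When (2) fails, we determine the supremum of the attainable exponents.

Section 2 gives the geometric results and the construction. Section 3 treats estimation, and Sect. 4 gives examples. Regularity conditions and proofs are collected in Appendices A and B.

## 2 Design conditions and construction

Let $\mathbf X$ be bounded, and let $\mathcal X$ be the convex hull of its support. Write $\mathbb S$ for the unit sphere and $\sigma$ for its surface measure. Define

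$$e(\theta)=\max_{x\in\mathcal X}x^T\theta,\qquad \Delta_\theta(x)=e(\theta)-x^T\theta,\qquad \mathcal U_\theta=[-e(-\theta),e(\theta)].$$

Let $f_\theta$ be the density of $\mathbf X^T\theta$, and let $t_\theta(u)$ be the distance from $u$ to the nearer endpoint of $\mathcal U_\theta$. For $\kappa\ge1$, consider the condition

$$c\,t_\theta(u)^{\kappa-1}\le f_\theta(u)\le C\,t_\theta(u)^{\kappa-1}\quad\text{for all }\theta\in\mathbb S,\ u\in\operatorname{int}\mathcal U_\theta, \tag{3}$$

with constants $0<c\le C<\infty$. The case $\kappa=1$ is the two-sided bound in A.2, imposed in every direction.

For $0\le\alpha\le1$, we say that $\mathcal X$ has a $C^{1,\alpha}$ boundary if

$$\|\theta-\theta'\|\le C\|x-x'\|^\alpha \tag{4}$$

whenever $\theta,\theta'$ are outer unit normals at boundary points $x,x'$. For $\alpha=0$ this is no restriction. For $1\le r<\infty$, let $\mathcal C(\alpha,r)$ be the class of bounded designs that satisfy (4) and have a Lebesgue density in $L^r$. Put

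$$\kappa_*=1-\frac1r+(p-1)\min\left\{\frac12,\ \frac{r-1+\alpha}{r(1+\alpha)}\right\}. \tag{5}$$

The second term attains the minimum when $r\le2$, and the first does when $r\ge2$. The inequality $\kappa_*<1$ is equivalent to (2).

**Theorem 1** *Every design in $\mathcal C(\alpha,r)$ satisfies*

$$\int_{\mathbb S}P\{\Delta_\theta(\mathbf X)\le t\}\,d\sigma(\theta)=o(t^{\kappa_*})\quad\text{as }t\downarrow0. \tag{6}$$

*Consequently, if (2) fails, then for almost every $\theta$ the density $f_\theta$ is not bounded away from zero on $\mathcal U_\theta$.*

Our main result shows that this is the only obstruction, even when both bounds are required in all directions.

**Theorem 2** *Let $p\ge2$, $0\le\alpha\le1$, $1\le r<\infty$ and $\kappa\ge1$. The class $\mathcal C(\alpha,r)$ contains a design satisfying (3) if and only if $\kappa>\kappa_*$. In that case the design can be chosen so that its density is positive and infinitely differentiable in $\operatorname{int}\mathcal X$, and $f_\theta(u)$ is jointly continuous on $\{(\theta,u):u\in\operatorname{int}\mathcal U_\theta\}$.*

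The essential case is $0<\alpha<1$ and $r<2$, for which we now describe the design. Let $d=p-1$, take a large integer $m$, and put

$$\ell=m^{-1/\alpha},\qquad s=\ell/m,\qquad \eta=m\ell\le 1/2 .$$

**Step 1.** For $\xi\in\mathbb R^d$ set $\xi_0=0$. The hyperplanes $\xi_i-\xi_j\in\mathbb Z$, $0\le i<j\le d$, cut $\mathbb R^d$ into the triangulation $\mathcal T$ of Freudenthal (1942). It consists of the integer translates of $d!$ simplices that fill $[0,1]^d$ and have the origin as a vertex. The triangulations $m^{-k}\mathcal T$ are nested. Let $\varphi$ be the piecewise linear interpolant of $y^2/2$ at the integers, and define

$$W(\xi)=\sum_{i<j}\varphi(\xi_i-\xi_j),\qquad W_0(\xi)=\frac12\sum_{i<j}(\xi_i-\xi_j)^2 .$$

Let $U$ be continuous, affine on each simplex of $\mathcal T$ and $m\mathbb Z^d$-periodic, with $|U|\le\epsilon$. The normal derivative of $W$ jumps by at least one across every facet. We can therefore fix $\epsilon=\epsilon(p)>0$ so that $W/2+U$ is convex for every such $U$. Lemma 3 specifies the choice of $U$.

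**Step 2.** Define the convex functions

$$G(\xi)=m^{-2}(W+U)(m\xi),\qquad \Phi(\xi)=\sum_{k\ge0}s^kG(m^k\xi). \tag{7}$$

The series converges because $sm^2=\eta<1$. Apart from a quadratic term, it is a series of the type introduced by Takagi (1903).

**Step 3.** Identify the plane $\{\sum_i\theta_i=1\}$ with $\mathbb R^d$ through $\xi_i=\theta_1+\dots+\theta_i$. Then $\Sigma=\{\theta\ge0:\sum_i\theta_i=1\}$ is a simplex of $\mathcal T$. A vector $x\in\mathbb R^p$ corresponds to the affine function $x[\xi]=x^T\theta$, whose values at the vertices of $\Sigma$ are the coordinates of $x$.

Call $\omega\in\Sigma$ *regular* if $\Phi$ is differentiable at $\omega$ and $\omega$ is interior to a simplex of every $m^{-k}\mathcal T$. Almost every point is regular. For such $\omega$, let $x(\omega)$ correspond to the tangent to $a_0+\Phi$ at $\omega$. The constant $a_0=a_0(p)$ is chosen so that all coordinates of all $x(\omega)$ are at least 2. Let $\mathcal X$ be the closed convex hull of the vectors $x(\omega)$ and their images under changes of signs of coordinates.

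**Step 4.** A *cell of generation $k$* is a simplex $Q\subset\Sigma$ of $m^{-k}\mathcal T$. It has $m^d$ children in generation $k+1$. Let $A_Q$ be the closed convex hull of $\{x(\omega):\omega\in Q\text{ regular}\}$, and define the convex sets

$$D_Q=\bigcup_{0\le t\le2s^{k+1}}(1-t)A_Q,\qquad B_Q=\bigcup_{s^{k+3}\le t\le2s^{k+1}}(1-t)A_Q. \tag{8}$$

Lemma 5 provides smooth functions $0\le\chi_Q\le1$ supported in $B_Q$. Let $f_0$ be smooth and positive in $\operatorname{int}\mathcal X$ and zero elsewhere, with $f_0(x)\le\operatorname{dist}(x,\partial\mathcal X)^{\kappa-1}$. The density of $\mathbf X$ is proportional to

$$f(x)=f_0(x)+\sum_{\text{signs}}f_+(\pm x_1,\dots,\pm x_p),\qquad f_+=\sum_{k\ge0}s^{(\kappa-1)k}\ell^{-dk}\sum_{Q\text{ of generation }k}\chi_Q. \tag{9}$$

*Remark 1* Take $\kappa=1$. A piece $B_Q$ has width of order $\ell^k$, and thickness and mass of order $s^k$. It contributes an amount of order one to the index density in the directions of $Q$, and much less in transversal directions. Two features prevent these contributions from accumulating. The perturbation $U$ ensures that a transversal hyperplane meets few pieces. The nesting of the triangulations ensures that a hyperplane is nearly parallel to only boundedly many of the pieces that it meets, counted over all generations.

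One could try to obtain the lower bound in (3) more simply, by concentrating mass near the vertices of a polytope. The next result shows that the upper bound would then fail.

**Theorem 3** *If a bounded random vector satisfies (3) with $\kappa=1$, then $\mathcal X$ has a $C^{1,\alpha}$ boundary for some $\alpha>0$.*

Thus fractional smoothness is unavoidable. For $p\ge3$, a design with a density and with two-sided bounds in all directions satisfies (4) for some $\alpha>0$, but never for $\alpha=1/(p-2)$.

*Remark 2* Condition A.2 of Lv et al. (2015) also asks for uniform continuity of the index density. Theorem 2 does not assert that $f_\theta$ has limits at the endpoints, and the estimator below does not need them.

## 3 Estimation up to the boundary

We estimate $g(x^T\theta)$ at an arbitrary $x\in\mathcal X$. This target does not depend on a sign convention for $\theta$. Let $\rho_\tau(y)=y\{\tau-I(y<0)\}$, and split the sample into two halves.

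**Step 5.** On the first half, minimize $\sum_i\rho_\tau\{Y_i-g(\mathbf X_i^T\theta)-\mathbf Z_i^T\beta\}$, to within one, over $\theta\in\mathbb S$, $\|\beta\|\le L$ and $|g|,|g'|,|g''|\le L$. Denote the result by $(\tilde g,\tilde\theta,\tilde\beta)$.

**Step 6.** On the second half, put $h=n^{-1/(4+\kappa)}$ and $T_i=(\mathbf X_i-x)^T\tilde\theta/h$. Let $\hat\mu(x)$ be the intercept $a$ of a minimizer of

$$\sum_i\rho_\tau(Y_i-\mathbf Z_i^T\tilde\beta-a-bT_i)\,I(|T_i|\le1). \tag{10}$$

For $\Theta\subset\mathbb S$, let $\mathcal P(\Theta)$ be the set of laws in (1) with $\theta\in\Theta$ that satisfy conditions C.1–C.3 in Appendix A. For an estimator $\mu_n$ based on $n$ independent observations, define

$$\mathcal R_n(\mu_n,a,\Theta)=\sup_{P\in\mathcal P(\Theta)}\ \sup_{x\in\mathcal X}P\{|\mu_n(x)-g(x^T\theta)|>a\}.$$

**Theorem 4** *Suppose that C.1–C.3 hold, with $L$ sufficiently large.*

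1. *Let the design belong to $\mathcal C(\alpha,r)$ and let $\sigma(\Theta)>0$. If $a_n=O(n^{-2/(4+\kappa_*)})$ or $a_n=o(n^{-2/5})$, then every sequence of estimators satisfies $\liminf_n\mathcal R_n(\mu_n,a_n,\Theta)\ge1/2$.*
2. *Let the design satisfy (3) and have a density that is positive and continuous in $\operatorname{int}\mathcal X$. Then*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathcal R_n(\hat\mu,Mn^{-2/(4+\kappa)},\mathbb S)=0.$$

By Theorems 2 and 4, some design in $\mathcal C(\alpha,r)$ allows the pointwise rate $n^{-2/5}$ on all of $\mathcal X$ if and only if (2) holds. Otherwise, the supremum over the class of the attainable exponents is $2/(4+\kappa_*)$, and it is not attained.

## 4 Examples

*Example 4.1* Suppose that $\mathbf X$ is bounded and has a bounded density, as does the uniform distribution on a parallelepiped in Example 4.2 of Lv et al. (2015). Then the design lies in $\mathcal C(0,r)$ for every $r$. The lower bound in A.2 fails on $\mathcal U_\theta$ for almost every $\theta$. Moreover, no estimator has a pointwise rate $n^{-a}$ with $a>4/(p+9)$ on the whole support.

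*Example 4.2* The index in their Boston housing analysis has $p=4$ variables. Here (2) reads $2\alpha+3(r-1)<1$. For instance, there is a design with a $C^{1,1/4}$ boundary and a density in $L^{9/8}$ whose index densities all lie between two positive constants. With a $C^{1,1/2}$ boundary, no design with a density has this property. With a $C^{1,1}$ boundary, the supremum of the attainable exponents is $4/11$.

## Appendix A

The following regularity conditions are used only in Theorem 4. Let $R_0=\max_{x\in\mathcal X}\|x\|$.

- **C.1** The law of $(\mathbf X,\mathbf Z)$ is fixed, $\mathbf Z$ is bounded, and $E\{\operatorname{Var}(\mathbf Z|\mathbf X)\}$ is positive definite.
- **C.2** $\|\beta\|\le L$ and $\operatorname{Var}\{g(\mathbf X^T\theta)\}\ge1/L$. The function $g$ is twice continuously differentiable on $[-R_0,R_0]$, with $|g|,|g'|,|g''|\le L$.
- **C.3** Given $(\mathbf X,\mathbf Z)$, the error has $\tau$th quantile zero. Its conditional density is at most $L$ everywhere and at least $1/L$ on $[-1/L,1/L]$.

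*Remark 3* Conditions C.1 and C.2 play the roles of A.4 and A.6 in Lv et al. (2015), with uniform constants. Condition C.3 concerns the error density given all covariates.

In this appendix, $c$ and $C$ denote positive constants that may depend on the design, $\tau$ and $L$.

**Lemma 1** *Let $\mathcal X$ be a convex body satisfying (4). For $x\in\mathcal X$ and $0<t\le1$, let $v_t(x)=\sigma\{\theta:\Delta_\theta(x)\le t\}$. Then $v_t$ vanishes outside $\mathcal X_t=\{x\in\mathcal X:\operatorname{dist}(x,\partial\mathcal X)\le t\}$, and*

$$\|v_t\|_\infty\le Ct^{(p-1)\alpha/(1+\alpha)},\qquad \|v_t\|_2\le Ct^{p/2}. \tag{11}$$

*Proof* The first assertion holds because $\operatorname{dist}(x,\partial\mathcal X)\le\Delta_\theta(x)$.

The first bound in (11) is trivial for $\alpha=0$, so let $\alpha>0$. Take a boundary point $y$ with normal $\theta_0$, and a vector $w$ with $\theta_0^Tw\le0$. If $y+w\notin\mathcal X$, let $y_1$ be its projection on $\mathcal X$, and let $\theta_1$ be the normal at $y_1$ pointing to $y+w$. Since $\|y_1-y\|\le\|w\|$,

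$$\operatorname{dist}(y+w,\mathcal X)=\theta_1^T(y+w-y_1)\le\theta_1^Tw\le(\theta_1-\theta_0)^Tw\le C\|w\|^{1+\alpha}.$$

Hence $\Delta_\theta(y)\ge\theta^Tw-C\|w\|^{1+\alpha}$ for every $\theta\in\mathbb S$, whether or not $y+w\in\mathcal X$. Taking $w$ in the direction $\theta-\theta_0$ and optimizing its length gives $\Delta_\theta(y)\ge c\|\theta-\theta_0\|^{1+1/\alpha}$.

Now let $y$ be a boundary point nearest to $x$. If $\Delta_\theta(x)\le t$, then $\Delta_\theta(y)\le2t$, so $\|\theta-\theta_0\|\le Ct^{\alpha/(1+\alpha)}$. This proves the first bound.

For the second bound we use the Fourier slice theorem, as in the work on the Radon transform cited in Sect. 1. Choose a bounded function $\psi$ that equals one on $[0,1]$, vanishes outside $[-1,1]$, and has vanishing moments of orders $0,\dots,p$. Then $\int|\hat\psi(\lambda)|^2|\lambda|^{1-p}d\lambda<\infty$.

Let $F$ be bounded and supported in $\mathcal X$, and let $F_\theta(u)$ be its integral over $\{x^T\theta=u\}$. This function vanishes for $u>e(\theta)$ and has Fourier transform $\hat F(\lambda\theta)$. By Plancherel's theorem, the Cauchy–Schwarz inequality and polar coordinates,

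$$\begin{aligned}\int Fv_t&=\int_{\mathbb S}\int F_\theta(u)\,\psi\Big(\frac{e(\theta)-u}{t}\Big)\,du\,d\sigma(\theta)\\&\le C\|F\|_2\Big\{\int t^2|\hat\psi(t\lambda)|^2|\lambda|^{1-p}d\lambda\Big\}^{1/2}\le C\|F\|_2\,t^{p/2}.\end{aligned}$$

Take $F=v_t$. □

*Proof of Theorem 1* Let $f$ be the density of $\mathbf X$, and let $1/r+1/r'=1$. The integral in (6) equals $\int fv_t$, which is at most $\|fI_{\mathcal X_t}\|_r\|v_t\|_{r'}$. The set $\mathcal X_t$ has volume at most $Ct$, so the first factor tends to zero. If $r\le2$, Lemma 1 gives

$$\|v_t\|_{r'}\le\|v_t\|_2^{2/r'}\|v_t\|_\infty^{1-2/r'}\le Ct^{\kappa_*}.$$

If $r\ge2$, it gives $\|v_t\|_{r'}\le\|v_t\|_2(Ct)^{1/r'-1/2}\le Ct^{\kappa_*}$. This proves (6). By Fatou's lemma, $\liminf_{t\downarrow0}t^{-\kappa_*}P\{\Delta_\theta(\mathbf X)\le t\}=0$ for almost every $\theta$, which gives the last assertion. □

*Proof of Theorem 3* Let $\theta,\theta'=w\cos\phi\pm w'\sin\phi$, where $w,w'$ are orthonormal and $0<\phi\le\pi/4$. Fix $x\in\mathcal X$, and put

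$$t=\Delta_\theta(x)+\Delta_{\theta'}(x),\qquad V=w^T(x-\mathbf X),\qquad V'=w'^T(x-\mathbf X).$$

Both $\theta^T(x-\mathbf X)$ and $\theta'^T(x-\mathbf X)$ are at least $-t$, so $|V'|\sin\phi\le|V|+t$. Sublinearity of $e$ gives $\Delta_w(x)\le t$, and hence $|V|\le\Delta_w(\mathbf X)+t$.

Write $(V',V)=\varrho(\cos\gamma,\sin\gamma)$. For every fixed $\gamma'$, the upper bound in (3) yields $P\{|\varrho\sin(\gamma-\gamma')|\le y\}\le Cy$. Divide by $2y(\sin\phi+|\sin\gamma'|)$, integrate over $\gamma'\in[0,\pi]$, and let $y\downarrow0$. Fatou's lemma gives

$$E\frac1{\varrho\sin\phi+|V|}\le C\int_0^\pi\frac{d\gamma'}{\sin\phi+|\sin\gamma'|}\le C\log(1/\phi).$$

The denominator on the left is at most $3\Delta_w(\mathbf X)+4t$. By the lower bound in (3), the expectation is therefore at least $c\log(1+c/t)$. Thus $t\ge c\|\theta-\theta'\|^{1+1/\alpha}$ for some $\alpha\in(0,1]$ that depends only on the design.

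If $\theta,\theta'$ are normals at boundary points $x,x'$, then

$$\Delta_\theta(x)+\Delta_{\theta'}(x)=\theta'^T(x'-x)\le(\theta'-\theta)^T(x'-x). \tag{12}$$

This proves (4) for normals at an angle of at most $\pi/2$. The body $\mathcal X$ has an interior, so its normal cones are convex and contain no line. It follows that each boundary point has a unique normal. The normal is then a uniformly continuous function of the point. Points whose normals form a larger angle are therefore at least a fixed distance apart, and (4) holds for them too. □

*Proof of Theorem 4* For part 1, take $\beta=0$ and independent normal errors with unit variance and $\tau$th quantile zero. Let $0\le\chi\le1$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. For $u_0\in\mathcal U_\theta$, compare

$$g_0(u)=u\qquad\text{and}\qquad g_1(u)=u+h^2\chi\{(u-u_0)/h\},$$

where $h^2=3a_n$. Both satisfy C.2 when $L$ and $n$ are large. The targets differ by $3a_n$ at any $x\in\mathcal X$ with $x^T\theta=u_0$. The Kullback–Leibler divergence between the two samples is at most $nh^4P(|\mathbf X^T\theta-u_0|\le h)$.

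If $a_n=O(n^{-2/(4+\kappa_*)})$, take $u_0=e(\theta)$. By (6), some $\theta=\theta_n\in\Theta$ makes the last probability $o(h^{\kappa_*})$. If $a_n=o(n^{-2/5})$, fix $\theta\in\Theta$. Among $c/h$ disjoint windows in $\mathcal U_\theta$, one has probability at most $Ch$. In both cases the divergence tends to zero, and the two-point testing bound proves part 1.

For part 2, all stochastic bounds are uniform over $\mathcal P(\mathbb S)$. The regression functions in Step 5 are uniformly bounded, and their class has supremum-norm entropy at most $Cy^{-1/2}$ at radius $y$. By C.3, the convex function $\Gamma(y)=E\{\rho_\tau(\varepsilon-y)-\rho_\tau(\varepsilon)|\mathbf X,\mathbf Z\}$ lies between $cy^2$ and $Cy^2$ on any fixed bounded interval.

The check loss is Lipschitz. Lemma 3.4.2 of van der Vaart and Wellner (1996) therefore bounds the expected modulus of the empirical process of loss differences, over an $L^2$ ball of radius $y$, by $C(y^{3/4}+y^{-1/2}n^{-1/2})$. Their Theorem 3.4.1 gives as rate the value of $y$ at which this is of order $\sqrt n\,y^2$. The fitted regression function thus has $L^2$ error $O_p(n^{-2/5})$. Conditioning on $\mathbf X$ and using C.1, we obtain the same rate for $\tilde\beta-\beta$, and then for $\tilde g(\mathbf X^T\tilde\theta)-g(\mathbf X^T\theta)$ in $L^2$.

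By C.2, $|g'(y^T\theta)|\ge c$ at some $y\in\mathcal X$. Since $g''$ is bounded and $\mathcal X$ is convex, there is a ball of fixed radius, inside a fixed compact subset of $\operatorname{int}\mathcal X$, on which $|g'(y^T\theta)|\ge c/2$. Let $\chi\ge0$ be a translate of a fixed smooth bump supported in this ball. For a unit vector $v\perp\tilde\theta$, integration by parts gives

$$\int\{\tilde g(y^T\tilde\theta)-g(y^T\theta)\}\,v^T\nabla\chi(y)\,dy=v^T\theta\int g'(y^T\theta)\chi(y)\,dy .$$

The density of $\mathbf X$ is bounded below on the compact subset, so $\min_\pm\|\tilde\theta\pm\theta\|=O_p(n^{-2/5})$. We may replace $(\theta,g)$ by $(-\theta,g(-\,\cdot))$. It therefore suffices to condition on the first half and assume $\|\tilde\theta-\theta\|+\|\tilde\beta-\beta\|\le M_1h^2$, with $M_1\ge1$ fixed.

Put $t=t_{\tilde\theta}(x^T\tilde\theta)$. By (3), the index density in the window $|T|\le1$ is at most $C(t+h)^{\kappa-1}$, and the window has probability $\pi_n\ge ch(t+h)^{\kappa-1}$. Hence $n\pi_nh^4\ge c$. Also, the conditional density of $T$ in the window is bounded, so the conditional second moment matrix of $V=(1,T)^T$ has eigenvalues at least $c$. Within the window,

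$$Y-\mathbf Z^T\tilde\beta=g(x^T\theta)+hg'(x^T\theta)T+\varepsilon+R,\qquad |R|\le CM_1h^2 .$$

Let $\mathcal L(\zeta)$ be the change in (10) when $(a,b)$ moves by $\zeta$ from $(g(x^T\theta),hg'(x^T\theta))$. On the circle $\|\zeta\|=Mh^2$, the bounds on $\Gamma$ give

$$E\mathcal L(\zeta)\ge n\pi_nh^4(cM^2-CM_1^2).$$

Symmetrization and the contraction inequality give $E\sup_\zeta|\mathcal L(\zeta)-E\mathcal L(\zeta)|\le CMh^2(n\pi_n)^{1/2}$. For $M$ large relative to $M_1$, the function $\mathcal L$ is thus positive on the circle with probability at least $1-C/M$. By convexity, all its minimizers then lie inside the circle. □

## Appendix B

This appendix proves Theorem 2. In Lemmas 2–5 we take $0<\alpha<1$ and use the notation of Steps 1–4. The constants $c,C$ now depend only on $p$ and $\alpha$, while $c_m,C_m$ may also depend on $m$, $\kappa$ and $r$. None depends on a cell, a generation or a hyperplane.

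We normalize directions to lie in $\mathbb S_1=\{\theta:\sum_i|\theta_i|=1\}$, which changes (3) and (4) only by constants. For $\theta\in\mathbb S_1$, let $\bar\theta=(|\theta_1|,\dots,|\theta_p|)^T\in\Sigma$. By Step 3, $\mathcal X\supset[-2,2]^p$ and $e(\theta)=a_0+\Phi(\bar\theta)$.

The function $G-W_0$ is $\mathbb Z^d$-periodic, and its supremum and Lipschitz constant are at most $C/m$. Hence

$$\Phi=\frac{W_0}{1-\eta}+\Psi=G+\frac{\eta W_0}{1-\eta}+s\Psi(m\,\cdot), \tag{13}$$

where $\Psi$ is $\mathbb Z^d$-periodic, with supremum and Lipschitz constant at most $C$. In particular, the tangents to $\Phi$ at points of $[0,1]^d$ have coefficients bounded by $C$. This justifies the choice of $a_0$ in Step 3.

Let $Q$ be a cell of generation $k$, and choose $\nu\in\mathbb Z^d$ with $m^kQ-\nu\subset[0,1]^d$. The first $k$ terms of the series (7) are affine on $Q$, and $\Phi(\nu+\cdot)-\Phi$ is affine. So there is an affine function $a_Q$ such that

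$$a_0+\Phi\{m^{-k}(\nu+\zeta)\}=a_Q(\zeta)+s^k\Phi(\zeta),\qquad \zeta\in m^kQ-\nu. \tag{14}$$

To each $x\in\mathbb R^p$ we associate the affine function

$$N_Qx(\zeta)=s^{-k}\{x[m^{-k}(\nu+\zeta)]-a_Q(\zeta)\}.$$

For regular $\omega\in Q$, (14) shows that $N_Qx(\omega)$ is the tangent to $\Phi$ at $m^k\omega-\nu$.

**Lemma 2** *Let $Q$ be a cell of generation $k$, and let $z,z'\in D_Q$. Then*

$$\|z-z'\|\le C\ell^k,\qquad \Delta_\omega(z)\le Cs^k\quad(\omega\in Q), \tag{15}$$

$$\Delta_\theta(z)\ge c\,\ell^k\operatorname{dist}(\theta,Q)\quad(\theta\in\mathbb S_1). \tag{16}$$

*If $z\in B_Q$, then also $\Delta_\theta(z)\ge s^{k+3}$ for all $\theta\in\mathbb S_1$. For regular $\omega$,*

$$\Delta_\theta\{x(\omega)\}\ge c_m\|\theta-\omega\|^{1+1/\alpha}\quad(\theta\in\mathbb S_1). \tag{17}$$

*Finally, $\mathcal X$ has a $C^{1,\alpha}$ boundary.*

*Proof* By (14), tangents at points of $Q$ differ from $a_0+\Phi$ by at most $Cs^k$ on $Q$. Their gradients differ from each other by at most $Cs^km^k=C\ell^k$. This gives (15) on $A_Q$, and hence on $D_Q$.

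For (16), first take $z=x(\omega)$ and $\theta\in\Sigma$. The case $k=0$ is trivial. For $k\ge1$, the function $\Phi-\frac12s^{k-1}m^{-2}W(m^k\cdot)$ is convex by Step 1.

A simplex $T\in\mathcal T$ is defined by constraints $\xi_i-\xi_j\in I_{ij}$, with unit intervals $I_{ij}$. The excess of $W(\xi)$ over its affine piece on $T$ is at least $\sum_{i<j}\operatorname{dist}(\xi_i-\xi_j,I_{ij})$, which is at least $c\operatorname{dist}(\xi,T)$. Therefore

$$\Delta_\theta\{x(\omega)\}\ge cs^{k-1}m^{k-2}\operatorname{dist}(\theta,Q)\ge c\,\ell^k\operatorname{dist}(\theta,Q).$$

For general $\theta\in\mathbb S_1$, use $\Delta_\theta\{x(\omega)\}\ge\Delta_{\bar\theta}\{x(\omega)\}+\|\theta-\bar\theta\|$, which holds because the coordinates of $x(\omega)$ exceed one. The bound extends to $A_Q$ because $\Delta_\theta$ is affine. The identity

$$\Delta_\theta\{(1-t)x\}=(1-t)\Delta_\theta(x)+te(\theta)$$

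then gives (16) and the assertion about $B_Q$.

To obtain (17), apply (16) to the largest cell containing $\omega$ whose diameter is at most $\|\theta-\omega\|/2$. It follows that

$$\Delta_\theta(x)+\Delta_{\theta'}(x)\ge c_m\|\theta-\theta'\|^{1+1/\alpha}$$

for $x=x(\omega)$. By symmetry and convexity, this holds for every $x\in\mathcal X$. Now (12) gives (4). □

For a hyperplane $H=\{x:x^T\theta=u\}$ with $\theta\in\mathbb S_1$, put $\delta(Q)=\min_\pm\operatorname{dist}(\pm\theta,Q)$. For $\omega\in\mathbb S_1$ and real $y$, the triangle inequality gives $|1-|y||\le\|\theta-y\omega\|_1$. Hence

$$\min_\pm\|\theta\pm\omega\|_1\le2\|\theta-y\omega\|_1. \tag{18}$$

The same holds with $\theta$ and $\omega$ exchanged. So, for $\omega\in Q$, the restriction of $\Delta_\omega$ to $H$ has a gradient of norm at least $c\,\delta(Q)$. Writing $|\cdot|_d$ for $d$-dimensional volume, we obtain from (15)

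$$|H\cap D_Q|_d\le C\ell^{dk}\min\{1,\ m^{-k}/\delta(Q)\}. \tag{19}$$

Call a cell *hit* if $H\cap D_Q\ne\emptyset$. The sets $D_Q$ are nested, so ancestors of hit cells are hit. Call a cell of generation $k$ *far* if $\delta(Q)\ge Rm^{-k}$, and *near* otherwise. The constant $R=R(p)\ge3$ is fixed in the next lemma. The root $\Sigma$ is near, and descendants of far cells are far.

**Lemma 3** *There is a constant $R$ such that, for every large $m$, the function $U$ can be chosen with the following property. For every hyperplane, each far cell has at most $J=C(m^d\ell+\log m)$ children that are hit.*

*Proof* Let $T$ range over the simplices of $m^{-1}\mathcal T$ in $[0,1]^d$. Let $b_T$ be the tangent to $G+\eta W_0/(1-\eta)$ at the barycentre $\zeta_T$ of $T$. Recall that $G$ is affine on $T$, that $\operatorname{diam}T\le C/m$, and that $\eta/m=sm=\ell$. By (13), every tangent to $\Phi$ at an interior point of $T$ has coefficients within $C\ell$ of those of $b_T$.

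Let $Q'$ be a child of a cell $Q$ of generation $k$, and put $T=m^kQ'-\nu$. The radial factor in $D_{Q'}$ changes the coefficients of $N_Qx$ by at most $Cs^2$. Thus

$$|b(0)-b_T(0)|+\|\nabla b-\nabla b_T\|\le C_1\ell\qquad\text{for all }b\in N_QD_{Q'}, \tag{20}$$

where $C_1$ does not depend on $m$ or $U$.

Let $\omega^0$ be the vertex of $Q$ with coordinates $m^{-k}\nu$, and put $y=\sum_i\theta_i\in[-1,1]$. For $b=N_Qx$ we have

$$x^T\theta=\text{const}+s^k\{y\,b(0)+m^kw^T\nabla b\},$$

where $w$ is the vector of the first $d$ partial sums of $\theta-y\omega^0$. If $Q$ is far, (18) gives $m^k\|w\|\ge cR$. For any given $c_1\in(0,1]$, we can therefore choose $R$ so that $N_QH$ has an equation

$$\Lambda(b):=\lambda b(0)+v^T\nabla b=u',\qquad \|v\|=1,\quad|\lambda|\le c_1 .$$

By (20), it suffices to choose $U$ so that, for every such $(\lambda,v,u')$, at most $J$ simplices satisfy $|\Lambda(b_T)-u'|\le C_1\ell$. This requirement no longer involves $Q$ or $k$.

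Choose the values of $U$ on $\mathbb Z^d/m\mathbb Z^d$ independently and uniformly in $[-\epsilon,\epsilon]$. Fix $(\lambda,v,u')$, and let $\mathcal E_T$ be the event $|\Lambda(b_T)-u'|\le2C_1\ell$. For every realization of $U$,

$$|\Lambda(b_T)-F(\zeta_T)|\le C/m,\qquad F=\frac{v^T\nabla W_0-\lambda W_0}{1-\eta}.$$

The Hessian of $W_0$ dominates the identity. If $c_1$ is small, then $v^T\nabla F\ge1/2$ and $\|\nabla F\|\le C$ on $[0,1]^d$. A simplex for which $\mathcal E_T$ can occur lies in $\{|F-u'|\le C/m\}$, whose intersection with the cube has volume at most $C/m$. So there are at most $Cm^{d-1}$ such simplices.

Next, let $l_0,\dots,l_d$ be the barycentric coordinate functions of $T$. The variable $\Lambda(b_T)$ is an affine function of $d+1$ independent values of $U$, with coefficients $m^{-2}\Lambda(l_j)$. The affine function $l(\zeta)=v^T(\zeta-\zeta_T)$ is bounded by $C/m$ at the vertices of $T$, whereas $\Lambda(l)=1-\lambda v^T\zeta_T\ge1/2$ for small $c_1$. Hence $\max_j|\Lambda(l_j)|\ge cm$, and $\Lambda(b_T)$ has a density bounded by $Cm$. It follows that $P(\mathcal E_T)\le Cm\ell$ and $\sum_TP(\mathcal E_T)\le Cm^d\ell$.

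Each simplex shares a value of $U$ with at most $C$ others. We can thus divide the simplices into $C$ classes, within each of which the events are independent. A sum $S$ of independent indicators satisfies the Chernoff bound $P(S\ge y)\le2^{-y}$ for $y\ge6ES$. If the constant in $J$ is large, the probability that more than $J$ events occur is therefore smaller than any prescribed power of $1/m$.

The coefficients of $b_T$ are bounded, so only $|u'|\le C$ matters. Take a $c\ell$-net of the triples $(\lambda,v,u')$. Its size is polynomial in $m$. By the union bound, some $U$ works at all net points with tolerance $2C_1\ell$, and hence at all triples with tolerance $C_1\ell$. □

Call a near cell $Q$ *active* if $B_Q$ meets $H$, or if $Q$ has a far child that is hit. Every active cell is hit.

**Lemma 4** *For every hyperplane there are at most $C_m$ active cells, over all generations. An active cell of generation $k$ satisfies $s^k\le C_mt_\theta(u)$.*

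*Proof* If $z$ belongs to $B_Q$, or to $D_{Q''}$ for a far child $Q''$ of $Q$, Lemma 2 gives $\Delta_{\pm\theta}(z)\ge c_ms^k$. Taking $z\in H$ proves the second assertion.

For the first, it suffices to count the active cells with $\operatorname{dist}(\theta,Q)<Rm^{-k}$, since the argument can be repeated with $(-\theta,-u)$. Take any finite family of such cells, and form the tree consisting of them and their ancestors. Let $Q'$ be a leaf, of generation $k'$. It belongs to the family. Choose $\omega\in Q'$ and $z'\in H\cap D_{Q'}$, and note that $\|\omega-\theta\|\le Cm^{-k'}$.

Let $Q$ be an ancestor of $Q'$ of generation $k<k'$. For every $z\in H\cap D_Q$ we have $\theta^T(z'-z)=0$. So (15) gives

$$\Delta_\omega(z)=\Delta_\omega(z')+(\omega-\theta)^T(z'-z)\le Cs^{k'}+Cm^{-k'}\ell^k\le Cm^{-k'}\ell^k. \tag{21}$$

Comparing this with (16), we find that every hit child $Q''$ of $Q$ satisfies

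$$\operatorname{dist}(\theta,Q'')\le C_mm^{-k'}. \tag{22}$$

Suppose that $Q$ is active. If $B_Q$ meets $H$, then (21) and Lemma 2 give $s^{k+3}\le Cm^{-k'}\ell^k$. If a far child is hit, then (22) gives $Rm^{-k-1}\le C_mm^{-k'}$. In either case $k'-k\le k_1$ for a constant $k_1\le C_m$. Hence each path from the root to a leaf contains at most $k_1+1$ members of the family.

It remains to count the leaves. Every branch point on the path to $Q'$ has a hit child $Q''$ off that path. These children have disjoint interiors and generations at most $k'$. By (22), each contains a cell of generation $k'$ within distance $C_mm^{-k'}$ of $\theta$. A volume comparison bounds the number of such cells by a constant $k_2\le C_m$.

Every path therefore has at most $k_2$ branch points, and the tree has at most $m^{dk_2}$ leaves. The family has at most $(k_1+1)m^{dk_2}$ members. □

**Lemma 5** *For large $m$, there are an integer $k_0$ and smooth functions $0\le\chi_Q\le1$, supported in $B_Q$, with the following property. If $Q$ has generation $k\ge k_0$, $\theta\in Q$ and $s^{k+2}\le t\le s^{k+1}$, then $H=\{x:x^T\theta=(1-t)e(\theta)\}$ satisfies $\int_H\chi_Q\ge c_m\ell^{dk}$.*

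*Proof* Let $Q'\subset Q$ be a cell of generation $k+3$ containing $\theta$. For $x\in A_{Q'}$, (15) gives $x^T\theta=(1-t_x)e(\theta)$ with $0\le t_x\le Cs^{k+3}$. The radial projection of $x$ on $H$ is

$$\Pi(x)=(1-t')x,\qquad t'=\frac{t-t_x}{1-t_x}\in[2s^{k+3},s^{k+1}],$$

provided that $m$ is large. Thus $\Pi(A_{Q'})$ is a convex subset of $H\cap B_Q$, and $B_Q$ has points on both sides of $H$.

We bound the width of $\Pi(A_{Q'})$ in a unit direction $v'\perp\theta$. Put $v=v'-(\sum_iv'_i)\theta$. Then $\sum_iv_i=0$ and $1\le\|v\|\le C$, and $v$ and $v'$ agree on differences of points of $H$. Choose regular $\omega,\omega'\in Q'$ with $\omega-\omega'=cm^{-k-3}v$. By (17),

$$(\omega-\omega')^T\{x(\omega)-x(\omega')\}=\Delta_\omega\{x(\omega')\}+\Delta_{\omega'}\{x(\omega)\}\ge c_ms^k .$$

Hence $v^T\{x(\omega)-x(\omega')\}\ge c_m\ell^k$. We also have $\|\Pi(x)-(1-t)x\|\le Cs^k=Cm^{-k}\ell^k$. So the width is at least $c_m\ell^k$ for all $k\ge k_0$, if $k_0$ is large.

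A convex set in $\mathbb R^d$ with minimal width $w$ contains a ball of radius $cw$. Therefore $|H\cap B_Q|_d\ge c_m\ell^{dk}$. Since $B_Q$ is convex and has points on both sides of $H$, the same bound holds for $H\cap\operatorname{int}B_Q$.

Now take smooth compactly supported functions increasing to the indicator of $\operatorname{int}B_Q$. Their integrals over $H$ are continuous in $(\theta,t)$, which ranges over a compact set. One of them therefore attains half the preceding bound for all $(\theta,t)$. Take it as $\chi_Q$. For $k<k_0$, put $\chi_Q=0$. □

*Proof of Theorem 2* Necessity follows from (6), because (3) implies $P\{\Delta_\theta(\mathbf X)\le t\}\ge ct^\kappa$ for small $t$.

Suppose that $\kappa>\kappa_*$. If $r\ge2$ or $\alpha=1$, then $\kappa_*=(p+1)/2-1/r$. The density proportional to $(1-\|x\|^2)^{\kappa-(p+1)/2}$ on the unit ball belongs to $L^r$, and its index densities are proportional to $(1-u^2)^{\kappa-1}$. This settles these cases. If $\alpha=0$, we may increase $\alpha$ slightly while keeping $\kappa>\kappa_*$. We thus assume $0<\alpha<1$ and $r<2$.

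Since $\kappa>\kappa_*\ge d\alpha/(1+\alpha)$, we have $m^ds^\kappa\to0$ as $m\to\infty$. As $\kappa\ge1$, we can fix $m$ so large that Lemmas 2–5 apply and

$$\frac{Js^{\kappa-1}}m=C\Big(m^ds^\kappa+\frac{s^{\kappa-1}\log m}{m}\Big)\le\frac12. \tag{23}$$

*Regularity.* Lemma 2 gives (4). By (15), the pieces of generation $k$ lie within $Cs^k$ of $\partial\mathcal X$. The sum in (9) is therefore locally finite in $\operatorname{int}\mathcal X$, and $f$ is smooth and positive there.

By (15) and (16), two cells of generation $k$ whose sets $D_Q$ intersect are within $Cm^{-k}$ of each other. So these sets have bounded overlap. There are $m^{dk}$ of them, each of volume at most $Cs^k\ell^{dk}$. The $k$th term of $f_+$ thus has $L^r$ norm at most

$$C_m\,s^{(\kappa-1)k}\ell^{-dk}\,(m^{dk}s^k\ell^{dk})^{1/r}=C_m\,s^{k(\kappa-\kappa_*)}.$$

These norms are summable. Hence $f\in L^r$, and $f$ can be normalized to a probability density. By Fubini's theorem, its index densities are given by the integrals $\int_Hf$, up to normalization.

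*Upper bound.* We have $\int_Hf_0\le C_mt_\theta(u)^{\kappa-1}$ by the choice of $f_0$. By symmetry, it remains to bound $\int_Hf_+$ for every $H$.

A cell that contributes to this integral is either active, or contained in a hit far child of an active cell. Consider a far cell of generation $k$. By Lemma 3, it has at most $J^j$ hit descendants in generation $k+j$. By (19), each contributes at most $Cs^{(\kappa-1)(k+j)}m^{-j}$. In view of (23), their total contribution is at most

$$Cs^{(\kappa-1)k}\,2^{-j}. \tag{24}$$

An active cell of generation $k$, together with its far children and all their descendants, therefore contributes at most $C_ms^{(\kappa-1)k}$. Both assertions of Lemma 4 now give $\int_Hf_+\le C_mt_\theta(u)^{\kappa-1}$.

*Lower bound.* By the symmetry of the construction, it suffices to consider $\theta\in\Sigma$ and $u=(1-t)e(\theta)$ with $0<t\le1$. Then $t_\theta(u)=te(\theta)$. If $s^{k+2}\le t\le s^{k+1}$ for some $k\ge k_0$, Lemma 5 gives

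$$\int_Hf_+\ge c_ms^{(\kappa-1)k}\ge c_mt^{\kappa-1}.$$

Otherwise $t>s^{k_0+1}$. Let $x\in\mathcal X$ satisfy $x^T\theta=e(\theta)$. Since $\mathcal X\supset[-2,2]^p$, it contains the ball of radius $2t$ centred at $(1-t)x\in H$. The concentric ball of radius $t$ lies in a fixed compact subset of $\operatorname{int}\mathcal X$. Hence $\int_Hf_0$ is bounded below by a positive constant, and this argument applies in every orthant. This proves (3).

*Continuity.* If a near cell of generation $k$ is hit, then (15) gives $t_\theta(u)\le Cm^{-k}$. On a set where $t_\theta(u)\ge t_0>0$, all hit cells of some fixed generation are therefore far. By (24), the series for $\int_Hf_+$ converges uniformly on this set. Its terms are continuous in $(\theta,u)$, and so is $\int_Hf_0$ by dominated convergence. □
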